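# Detection of correlated signals exactly at the phase transition: a dimension threshold for unknown parameters

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two matrix-valued datasets each contain a rank-one signal in Gaussian noise, and the two signals are correlated. The optimal detection boundary is a surface in the space of the two signal-to-noise ratios and the correlation coefficient. Strictly above it, detection is known to need no knowledge of these parameters. We show that this changes on the surface itself. Let β = 1 for real data and β = 2 for complex data. One test detects all signals in a compact subset of the surface if its β/2-dimensional Hausdorff measure is finite. No test does so if its Hausdorff dimension exceeds β/2. Thus complex data tolerate one unknown parameter but not two, and real data tolerate none.**

**Above the critical dimension, the likelihood ratio of the data converges to the total mass of a Gaussian multiplicative chaos. The minimax error then jumps at the boundary, whereas it vanishes continuously when the parameters are known.**

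***Index Terms*—Canonical correlation analysis, Minimax detection, Random matrix theory, Multiplicative chaos**

## I. Introduction

Canonical correlation analysis (CCA) looks for signals shared by two datasets [1]. When the dimensions are comparable to the sample size, its empirical version detects such a signal only above a phase transition [2], [3]. Asendorf and Nadakuditi [4] studied low-rank-plus-noise datasets, proposed informative CCA (ICCA), and drew the detection boundaries of both methods in the plane of signal-to-noise ratio (SNR) and correlation. Their tests run without knowing either parameter. They also treat real and complex data alike, apart from the choice of Tracy–Widom law.

The best possible boundary for rank-one signals has since been found. Keup and Zdeborová [5] studied it through message passing, and Li [6] reached it by counting edge-decorated cycles with weights that depend on the parameters. For real data, Du, Hu and Lepsveridze [7] proved that reliable detection is impossible strictly below the boundary. They also gave a parameter-free spectral test that succeeds at any fixed distance above it. Yang, Sen and Lu [8] treated several views in the Wigner model.

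These results suggest that not knowing the parameters costs nothing, but they leave out the boundary itself. For one dataset the boundary is a single point, and the optimal power tends to one as the SNR approaches it [9]; see [10] for the critical Wigner case. For two datasets the boundary is a surface. We ask how much of this surface a single test can cover.

The answer is a set of dimension 1/2 for real data and dimension 1 for complex data. The reason is that the log-likelihood ratios, indexed by the points of the surface, form a logarithmically correlated field. To our knowledge, neither this threshold nor the accompanying limit theorem has appeared before.

Several ideas come from earlier work.

- Likelihood ratios of subcritical spiked models were expanded in cycles by Banerjee and Ma [11]. Our weights on two-coloured cycles are those of Li [6].
- Multiplicative chaos and its dimension criterion are due to Kahane [12]. Shamov [13] interpreted chaos as the density of a randomly shifted Gaussian field, and a related martingale governs detection of a path in a tree [14].
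- Our truncation is modelled on that of Berestycki [15].
- Our reduction of diagrams to branch points follows Feldheim and Sodin [16].

The main difficulty is that the Gaussian limit describes only cycles of bounded length, while at criticality much longer cycles carry information. Moreover, the ordinary second moment method needs dimension greater than β. It therefore misses both curves for real data and the whole surface for complex data. We prove Gaussian tail bounds for cycles of length almost $n^{1/3}$ in the presence of two superposed signals. We then show that the same cycles eliminate every larger overlap between the two signals.

Section II gives the model and Section III describes its boundary. Section IV constructs the test. Sections V and VI contain the results and examples, and Section VII lists what remains open. Longer proofs are in the Appendix.

## II. Setup

Let $\mathbb F=\mathbb R$ if $\beta=1$ and $\mathbb F=\mathbb C$ if $\beta=2$. A standard Gaussian on $\mathbb F$ has density proportional to $e^{-\beta|x|^2/2}$. We observe the rank-one model of [4],

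$$X=\theta_xu_x(Gf_x)^H+Z_x,\qquad Y=\theta_yu_y(Gf_y)^H+Z_y. \tag{1}$$

The matrices $Z_x$, $Z_y$ and $G$ have sizes $p\times n$, $q\times n$ and $n\times2$, and all their entries are independent standard Gaussians. The unit vectors $u_x,u_y$ are unknown. We take $f_x=(1,0)^T$ and $f_y=(\rho,\sqrt{1-\rho^2})^T$, so the latent signals have correlation $\rho\in(0,1]$. The null law $\mathbb P_0$ is pure noise.

As $n\to\infty$, the ratios $p/n$ and $q/n$ tend to positive finite limits. Write $N_x=p$ and $N_y=q$, and define the normalized SNRs

$$a_j=\theta_j^2\sqrt{n/N_j},\qquad j\in\{x,y\}.$$

The guarantee for ICCA in [4] requires $a_x>1$ and $a_y>1$.

## III. The detection boundary and its geometry

The boundary found in [6], [7] is

$$\rho^4a_x^2a_y^2=(1-a_x^2)(1-a_y^2),\qquad 0<a_x,a_y<1. \tag{2}$$

We parametrize it by the planar region $\mathcal D=\{z\in(0,\infty)^2:\sinh z_x\sinh z_y\ge1\}$, through

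$$a_j=\tanh z_j,\qquad \rho^2=\frac1{\sinh z_x\sinh z_y}.$$

A nonempty compact set $E\subset\mathcal D$ represents what is known about the parameters. The minimax error is

$$R_n(E)=\inf_\phi\Big\{\mathbb P_0(\phi=1)+\sup_{z\in E,\ u_x,u_y}\mathbb P_{z,u_x,u_y}(\phi=0)\Big\},$$

where $\phi$ ranges over all tests, possibly randomized. We write $R_n(E,t)$ for the same quantity when both SNRs $a_j$ are multiplied by $t>0$. Constants $c,C>0$ below are uniform over $E$.

For two points $z,z'$, with primes marking the parameters of $z'$, define

$$M(z,z')=\begin{bmatrix}a_xa_x'&\rho\rho'\sqrt{a_xa_x'a_ya_y'}\\ \rho\rho'\sqrt{a_xa_x'a_ya_y'}&a_ya_y'\end{bmatrix}.$$

Let $\lambda_1\ge\lambda_2\ge0$ be its eigenvalues. Substitution gives

$$\det(I-M)=\frac{\cosh(z_x-z_x')\cosh(z_y-z_y')-1}{\cosh z_x\cosh z_y\cosh z_x'\cosh z_y'}. \tag{3}$$

Since $\lambda_2\le a_xa_x'\le\lambda_1$, it follows that

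$$\lambda_2\le1-c,\qquad \lambda_1\ge c,\qquad c|z-z'|^2\le1-\lambda_1\le C|z-z'|^2. \tag{4}$$

For a set $I$ of positive integers, put

$$V_I(z,z')=\frac\beta2\sum_{\ell\in I}\frac{\operatorname{Tr}M(z,z')^\ell}{\ell}.$$

We abbreviate $I=\{1,\dots,L\}$ by $L$, and set $v(L)=\frac\beta2\log L$. By (3) and (4),

$$V_L(z,z')=v(L)+O(1)\quad\text{if }L|z-z'|^2\le1, \tag{5}$$

$$V_\infty(z,z')=-\frac\beta2\log\det(I-M)=\beta\log\frac1{|z-z'|}+O(1). \tag{6}$$

## IV. Detection of critical signals using mixed traces

Put $D_x=X/(np)^{1/4}$ and $D_y=Y/(nq)^{1/4}$. Conditionally on the signal,

$$D_j=h_j+Z_j/(nN_j)^{1/4} \tag{7}$$

with deterministic matrices $h_j$. Write $A_j=h_j^Hh_j$. For a word $w=w_1\cdots w_\ell$ in the letters $x,y$, write $A_w=A_{w_1}\cdots A_{w_\ell}$.

Let $T_w$ be the Wick ordering of $\operatorname{Tr}(D_{w_1}^HD_{w_1}\cdots D_{w_\ell}^HD_{w_\ell})$. This is the unique polynomial in the data whose expectation under (7) is $\operatorname{Tr}A_w$ for all $h_x,h_y$. For $z\in\mathcal D$ define

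$$A_j^z=a_jf_jf_j^T,\qquad \chi_z(w)=\operatorname{Tr}A_w^z=\prod_{i=1}^\ell a_{w_i}\rho^{\mathbb 1\{w_i\ne w_{i+1}\}},$$

where $w_{\ell+1}=w_1$. Then $\sum_{|w|=\ell}\chi_z(w)\chi_{z'}(w)=\operatorname{Tr}M(z,z')^\ell$. Our statistics are

$$S_z(I)=\frac\beta2\sum_{\ell\in I}\frac1\ell\sum_{|w|=\ell}\chi_z(w)T_w.$$

They are real, because reversing a word conjugates $T_w$ and preserves $\chi_z(w)$.

**Proposition IV.1.** *In (7), let $h_x,h_y$ have rank at most two and uniformly bounded Frobenius norms.*

*(a) With the positive semidefinite matrix $\Psi=\sum_jA_j^z\otimes A_j$,*

$$\mathbb E S_z(I)=\frac\beta2\sum_{\ell\in I}\frac{\operatorname{Tr}\Psi^\ell}\ell.$$

*(b) Any fixed finite family of variables $S_z(I)-\mathbb ES_z(I)$, with finite sets $I$, converges in law to a centered Gaussian family $\mathcal S_z(I)$. The covariance of $\mathcal S_z(I)$ and $\mathcal S_{z'}(I')$ is $V_{I\cap I'}(z,z')$.*

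*(c) Fix $\eta>0$. Suppose that $\Lambda\ge1$ satisfies $\sum_{|w|=\ell}\|A_w\|_F^2\le\Lambda^2$ for $1\le\ell\le L$, and that $L\Lambda\le n^{1/3-\eta/2}$. Then for large $n$ and all $x>0$,*

$$\mathbb P\big(|S_z(L)-\mathbb ES_z(L)|\ge x\big)\le C\exp\Big(-\min\Big\{\frac{x^2}{2(V_L(z,z)+1)},\ \log^2n\Big\}\Big).$$

*Proof.* See Appendix. □

### A. A Multiscale Test

A *stage* is specified by an integer $L_0\ge0$ and a finite cover of $E$ by open discs with centers $z_i\in E$ and radii $r_i$. We require $L_i:=\lfloor r_i^{-2}\rfloor>L_0$, and put $I_i=\{L_0+1,\dots,L_i\}$. The stage fires if

$$S_{z_i}(I_i)\ge V_{I_i}(z_i,z_i)\quad\text{for some }i. \tag{8}$$

The threshold is the mean under the alternative $z_i$, so the $i$th comparison detects that alternative only about half of the time. We therefore run several stages, taking as the next $L_0$ the largest length used so far. The test rejects if any stage fires. With its stages fixed, it evaluates finitely many polynomials of bounded degree and runs in polynomial time.

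## V. Main Results

We write $\mathcal H^d$ for Hausdorff measure and $\dim$ for Hausdorff dimension.

### A. Sets That One Test Can Cover

**Theorem V.1.** *If $\mathcal H^{\beta/2}(E)<\infty$, then $R_n(E)\to0$. More generally, $R_n(E,t_n)\to0$ whenever $t_n\to1$. Any prescribed positive error is achieved asymptotically by a test of Section IV-A.*

*Proof.* See Appendix. □

In particular, every point of the boundary is detectable when it is known.

### B. Sets That No Test Can Cover

Let $\mu$ be a probability measure on $E$. Let $\mathbb P_\mu$ be the law of (1) when $z\sim\mu$ and $u_x,u_y$ are independent and uniform on their spheres. The variables

$$\mathcal M_L=\int\exp\big(\mathcal S_z(L)-\tfrac12V_L(z,z)\big)\,\mu(dz)$$

form a positive martingale in $L$. Its limit $\mathcal M_\mu$ is the total mass of the Gaussian multiplicative chaos with base measure $\mu$ and covariance (6).

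**Theorem V.2.** *Suppose that $\iint|z-z'|^{-d}\mu(dz)\mu(dz')<\infty$ for some $d>\beta/2$. Then under $\mathbb P_0$,*

$$\frac{d\mathbb P_\mu}{d\mathbb P_0}\longrightarrow\mathcal M_\mu\quad\text{in law}.$$

*Moreover, $\mathbb E\mathcal M_\mu=1$ and $\mathcal M_\mu>0$ almost surely. Hence $\mathbb P_\mu$ and $\mathbb P_0$ are mutually contiguous.*

*Proof.* See Appendix. □

**Corollary V.1.** *(a) If $\dim E>\beta/2$, then $\liminf_nR_n(E)>0$.*

*(b) Take any sequence of tests whose false alarm probability tends to zero. Let $\pi_n(z)$ be its power at $z$, averaged over $u_x,u_y$. Then*

$$\dim\{z\in\mathcal D:\liminf_n\pi_n(z)>0\}\le\beta/2.$$

*Proof.* By Frostman's lemma [17, Ch. 8], a Borel set of dimension greater than $\beta/2$ carries a compactly supported $\mu$ as in Theorem V.2. For (a), the minimax error is at least the Bayes error $\mathbb E_0\min(1,d\mathbb P_\mu/d\mathbb P_0)$, which tends to $\mathbb E\min(1,\mathcal M_\mu)>0$. For (b), contiguity gives $\int\pi_n\,d\mu\to0$. By Fatou's lemma, no such $\mu$ is carried by the displayed set. □

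### C. Continuity of the Phase Transition

**Corollary V.2.** *For every compact $E$ and every $t>1$, $R_n(E,t)\to0$. As $t$ increases to one:*

*(a) if $\mathcal H^{\beta/2}(E)<\infty$, then $\limsup_nR_n(E,t)\to0$;*

*(b) if $\dim E>\beta/2$, then $\liminf_nR_n(E,t)$ stays above a positive constant.*

The statement for $t>1$ is the counterpart in (1) of the parameter-free result of [7].

*Proof.* Let $t>1$ and fix a large $\ell$. Cover $E$ by $O(\ell)$ discs of radius $\ell^{-1/2}$ with centers $z_i\in E$, and reject if some $S_{z_i}(\{\ell\})\ge1$. The limiting variances are $O(1/\ell)$, so the limiting false alarm probability is at most $C\ell e^{-c\ell}$. Under an alternative, (4) shows that some limiting mean is at least $ct^\ell/\ell$. Both errors thus vanish as $\ell\to\infty$.

Part (a) follows from Theorem V.1 by a diagonal argument. For (b), multiply the data by $\sqrt t$ and add independent noise of variance $1-t$. This preserves the null and multiplies the SNRs by $t$, so $R_n(E,t)\ge R_n(E)$ for $t\le1$. □

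## VI. Examples

The results decide whether reliable detection on the boundary is possible for each of the following compact families.

| Set $E$ | Real data | Complex data |
|---|---|---|
| Finitely many points | possible | possible |
| A nonconstant curve of finite length | impossible | possible |
| A set with nonempty interior | impossible | impossible |

The simulations of [4] take $p=q$ and $\theta_x=\theta_y=\theta$. There (2) becomes

$$\theta^4(1+\rho^2)=p/n.$$

Suppose that the parameters lie on this curve, and that $\rho$ is known only to lie in $[\rho_0,\rho_1]$ with $0<\rho_0<\rho_1\le1$. For complex data, one test has vanishing error along the whole arc. For real data no test does, however short the arc is. If the two SNRs are also allowed to differ slightly, reliable detection becomes impossible for complex data as well.

## VII. Conclusion

Unknown parameters leave the location of the detection boundary unchanged, but they can make the transition discontinuous. The deciding quantity is the dimension of the set of candidates, with critical value $\beta/2$.

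Our theorems do not decide sets of dimension exactly $\beta/2$ with infinite Hausdorff measure. Nor do they give the width in $n$ of the jump in Corollary V.2(b), or treat higher rank and non-Gaussian noise. The test of Section IV-A establishes an asymptotic limit, and we make no claim about its performance at practical sample sizes.

## Appendix

### Proof of Proposition IV.1

Part (a) follows from $\operatorname{Tr}\Psi^\ell=\sum_{|w|=\ell}\operatorname{Tr}A_w^z\operatorname{Tr}A_w$.

*Diagrams.* Draw a trace of length $\ell$ as a polygon with $2\ell$ sides, one for each factor $D_j$ or $D_j^H$, and give that side the colour $j$. The corners carry the summation indices. They alternate between sample indices, of range $n$, and row indices, of range $N_j$.

By the diagram formula for Wick products [18, Ch. 3], the expectation of a product of $k$ variables $T_w$ is a sum over partial pairings of the sides. Paired sides lie in different polygons and have the same colour. When $\beta=2$, one must be a $D_j$ and the other a $D_j^H$. A pair identifies the corresponding indices and contributes $(nN_j)^{-1/2}$. An unpaired side contributes an entry of $h_j$ or $h_j^H$. Centering removes exactly the pairings in which some polygon has no paired side.

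Gluing the paired sides gives a graph with *double* edges (pairs) and *single* edges (unpaired sides). Each vertex meets either zero or two single edges. In the first case its index is summed freely. Every degree is at least two, because no polygon is paired with itself.

Let $e$ be the number of edges minus the number of vertices. The pairs and the free sums together contribute

$$\prod_{\text{vertices}}(\text{range of the index})^{1-\deg/2}\le(C/n)^e. \tag{9}$$

Call a component *simple* if all its degrees equal two. After centering, such a component consists of two polygons of equal length $\ell$ that are glued completely. There are $2\ell/\beta$ such gluings, and each has factor one in (9). The weights $\chi_z$ are invariant under rotation and reversal. A simple component joining $S_z(I)$ and $S_{z'}(I')$ therefore contributes $V_{I\cap I'}(z,z')$ in total.

Every other component has $e\ge1$. For fixed lengths there are finitely many diagrams, and their signal factors are bounded. The mixed moments thus converge to Gaussian moments, which proves (b).

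*Sum over colours.* For (c), consider a diagram on $k'\le k$ polygons with no simple component. Cut its graph at the *branch vertices*, those of degree at least three. This leaves $b$ chains, each entirely double or entirely single. If there are $m$ branch vertices, then $b-m=e$ and $2b\ge3m$. Hence $b\le3e$.

Distribute $\chi_z$ by giving $\sqrt{a_j}$ to each side of colour $j$, and $\rho$ to each sample corner where the colour changes. For an upper bound, drop the factors $\rho$ and the colour constraints at branch vertices. Let $\psi(\gamma)$ be the weight of one passage along a chain with colouring $\gamma$. The sum $\sum_\gamma\psi(\gamma)^2$ is a power of $M(z,z)$ between bounded end factors. Since $\|M(z,z)\|=1$, it is at most $C$. This bounds each double chain.

A single chain carries a matrix $B(\gamma)$ of rank at most two. It is a product $A_w$, with at most one further factor $h_j$ or $h_j^H$ at each end. The single chains join into loops, and each loop gives a trace bounded by $2\prod\|B(\gamma)\|_F$. By Cauchy–Schwarz,

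$$\sum_\gamma\psi(\gamma)\|B(\gamma)\|_F\le C\Lambda.$$

Together with (9), the sum over all colourings is at most $(C/n)^e(C\Lambda)^b$.

*Number of diagrams.* Every polygon contains a corner at a branch vertex. Cutting at these corners gives at most $2b$ arcs, so $k'\le2b\le6e$. The uncoloured diagram, including the polygon lengths $\ell_i$, is determined by the following data.

1. The number of arcs, their division in order among the polygons, and for each arc whether it is single, first in a pair, or second in a pair. This has at most $C^b$ choices.
2. The matching of first arcs to second arcs, with orientations. This has at most $2^bb!$ choices.
3. The lengths of the $b$ chains, whose sum is at most $2kL$. This has at most $(2kL)^b/b!$ choices.
4. The position of the first cut in each polygon. This has at most $\prod_i2\ell_i$ choices.

The last factor cancels the weights $1/\ell_i$, up to $2^{k'}\le4^b$. The weighted count is therefore at most $(CkL)^b$.

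*Moments.* Let $k$ be even and $V=V_L(z,z)$. For given $e$, there are at most $(k+1)^{6e}$ choices for the set of polygons outside simple components. The remaining polygons contribute at most $(k-1)!!\,(V+1)^{k/2}$. Hence

$$\mathbb E\big(S_z(L)-\mathbb ES_z(L)\big)^k\le(k-1)!!\,(V+1)^{k/2}\sum_{e\ge0}\Big(\frac{Ck^9L^3\Lambda^3}{n}\Big)^e.$$

For $k\le2\log^2n$ and large $n$, the series is at most 2. Apply Markov's inequality with the largest even $k\le\min\{x^2/(V+1),2\log^2n\}$. Stirling's formula gives the bound $C\exp(-k/2)$, which proves (c). □

### Proof of Theorem V.1

Fix $L_0$. Since $E$ is compact and $\mathcal H^{\beta/2}(E)<\infty$, for every $r>0$ there is a finite cover by open discs centered in $E$ with $0<r_i\le r$ and $\sum_ir_i^{\beta/2}\le C$. The constant does not depend on $r$. By (5),

$$V_i:=V_{I_i}(z_i,z_i)=\beta\log(1/r_i)+O_{L_0}(1).$$

By Proposition IV.1(b), the limiting probability that the stage (8) fires under $\mathbb P_0$ is at most

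$$\sum_i\frac{e^{-V_i/2}}{\sqrt{V_i}}\le\frac{C_{L_0}}{\sqrt{\log(1/r)}}. \tag{10}$$

Now take any sequence of alternatives with $z_n\to z\in E$ and $t_n\to1$. Since $G^HG/n\to I$, we have $\operatorname{Tr}A_w\to\chi_z(w)$ in probability. Choose a disc $i$ containing $z$. Then $S_{z_i}(I_i)$ is asymptotically Gaussian with variance $V_i$. By (5), its limiting mean is $V_{I_i}(z_i,z)=V_i+O(1)$. For small $r$, it therefore exceeds $V_i$ with limiting probability at least $1/3$.

Construct $J$ successive stages, choosing each $r$ so small that this holds and (10) is at most $J^{-2}$. The stages use disjoint sets of lengths, so they are independent in the limit. The limiting false alarm probability is at most $1/J$, and the limiting miss probability is at most $(2/3)^J$. Every sequence in $E$ has a convergent subsequence, so the second bound is uniform over the alternatives. Let $J\to\infty$. □

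### Lemmas needed to prove Theorem V.2

Write $G=\sqrt n\,W\Gamma$ with $\Gamma=(G^HG/n)^{1/2}$. Then $W$ is a uniform $n\times2$ isometry, independent of $\Gamma$, and

$$h_j=\sqrt{a_j}\,u_j(W\Gamma f_j)^H.$$

Call $h$ *regular* if $\|\Gamma-I\|\le Kn^{-1/2}$. This fails with probability at most $C/K^2$, where $C$ is absolute. From now on constants may depend on $K$.

Let $h,h'$ be independent signals with parameters $z,z'$, and condition on regular values of $\Gamma,\Gamma'$. Put $\varepsilon=|z-z'|$. If $\mathcal L(h)$ is the likelihood ratio of a fixed signal, then for any nonnegative function $F$ of the data,

$$\mathbb E_0[\mathcal L(h)\mathcal L(h')F]=e^{\beta\Omega}\,\mathbb E_{h+h'}F,\qquad \Omega=\sum_j\sqrt{nN_j}\operatorname{Re}\operatorname{Tr}h_j^Hh_j'. \tag{11}$$

Collect the overlaps in a vector $\xi=(o,O)\in\mathbb F^2\times\mathbb F^{2\times2}$, where

$$o_j=\sqrt{N_j}\,u_j'^Hu_j,\qquad O=\sqrt n\,W'^HW.$$

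Define $\mathcal B:\mathbb F^{2\times2}\to\mathbb F^2$ by $(\mathcal BO)_j=\sqrt{a_ja_j'}\,f_j'^TOf_j$. Then

$$\mathcal B\mathcal B^*=M(z,z'),\qquad \mathcal B^*\mathcal BO=\sum_jA_j^{z'}OA_j^z, \tag{12}$$

$$|\Omega-\operatorname{Re}\langle o,\mathcal BO\rangle|\le C|\xi|^2/\sqrt n. \tag{13}$$

Let $\pi$ be the positive unit eigenvector of $M(z,z')$ for $\lambda_1$, and put $R=\mathcal B^*\pi/\sqrt{\lambda_1}$. Decompose

$$\xi=\tau\,(\pi,R)/\sqrt2+\xi^\perp,$$

with $\tau\in\mathbb F$ and $\xi^\perp$ orthogonal to $(\pi,R)$.

**Lemma A.1.** *The measure $\nu=e^{\beta\Omega}\cdot\mathrm{Law}(\xi)$ has Lebesgue density at most*

$$C\exp\big(-c\,[\,\varepsilon^2|\tau|^2+|\tau|^4/n+|\xi^\perp|^2\,]\big).$$

*In particular, its total mass is at most $C\min(\varepsilon^{-\beta},n^{\beta/4})$.*

*Proof.* The variables $o_x,o_y,O$ are independent rescaled corners of Haar matrices. Their densities [19, Ch. 3] are proportional to

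$$(1-|o_j|^2/N_j)^{\beta(N_j-1)/2-1}\quad\text{and}\quad\det(I-OO^H/n)^{\beta(n-3)/2-1},$$

with bounded normalizing constants. We have $\log(1-x)\le-x-x^2/2$, and $|\xi|^2\le Cn$ on the support. So the density of $\xi$ is at most $C\exp(-\frac\beta2|\xi|^2-c|\xi|^4/n)$.

Half of the quartic term absorbs the error (13), at the cost of a constant factor. The Hermitian form $|\xi|^2-2\operatorname{Re}\langle o,\mathcal BO\rangle$ has eigenvalues $1\pm\sqrt{\lambda_1}$, $1\pm\sqrt{\lambda_2}$, $1$ and $1$. The smallest has eigenvector $(\pi,R)$ and is at least $c\varepsilon^2$ by (4). The others are at least $c$. □

The next lemma describes the quantities $\Lambda$ and $\Psi$ of Proposition IV.1. Part (iii) says that a sufficiently large overlap $\tau$ pushes the superposed signal above the phase transition.

**Lemma A.2.** *Let $\sigma=|\xi|/\sqrt n\le n^{-1/5}$ and $\delta=\sigma+n^{-1/2}$. For the signal $h+h'$:*

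*(i) one may take $\Lambda=Ce^{CL\delta}$;*

*(ii) $\Psi$ has two eigenvalues that are at least $1-C(\varepsilon^2+\delta)$;*

*(iii) $\|\Psi\|\ge1+c|\tau|/\sqrt n-C\big(\varepsilon^2+\sigma^2+(1+|\xi^\perp|)/\sqrt n\big)$.*

*For the single signal $h$ and $L\le\sqrt n$, one may take $\Lambda=C$, and $\mathbb E_hS_z(L)\le v(L)+C$.*

*Proof.* The matrices $A_j$ are supported on the range of $[W,W']$, and $[W,W']$ is within $O(\sigma)$ of an isometry. In a suitable orthonormal basis of this range,

$$A_j=A_j^z\oplus A_j^{z'}+O(\delta). \tag{14}$$

By (12) and (4), the map $\Phi(N)=\sum_jA_jNA_j$ on $4\times4$ matrices has norm at most $1+C\delta$. Since $\sum_{|w|=\ell}\|A_w\|_F^2=\operatorname{Tr}\Phi^\ell(I)\le4\|\Phi\|^\ell$, we obtain (i).

Without the error term in (14), $\Psi$ has the eigenvalues $1$ and $\lambda_1(z,z')$. Weyl's inequality and (4) give (ii). For a single signal, the same arguments apply with $A_j=A_j^z+O(n^{-1/2})$. Then $\Psi$ has one eigenvalue $1+O(n^{-1/2})$ and the others are at most $1-c$, which proves the last statement.

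For (iii), we may replace $\Gamma,\Gamma'$ by $I$ at a cost $O(n^{-1/2})$. Multiplying $W',u_x',u_y'$ by a common unimodular scalar leaves $h'$ unchanged, so we may assume $\tau\ge0$. View $\Psi$ as acting on $n\times2$ matrices, with quadratic form

$$\langle N,\Psi N\rangle=\sum_ja_j\|(h_j+h_j')Nf_j\|^2.$$

Let $\mathcal B_0,\pi^0,R_0$ be the versions of $\mathcal B,\pi,R$ for the pair $(z,z)$. Take

$$N=WR_0+W'R,\qquad P=O/\sqrt n,\qquad\kappa=\operatorname{Re}\langle R,PR_0\rangle.$$

Then $\|N\|_F^2=2+2\kappa$ and $\sqrt{a_j}(h_j+h_j')Nf_j=\alpha_ju_j+\alpha_j'u_j'$, where

$$\alpha=\mathcal B_0(R_0+P^HR),\qquad\alpha'=\mathcal B(R+PR_0).$$

Up to $O(\sigma^2)$, we have $|\alpha|^2=1+2\kappa$ and $|\alpha'|^2=\lambda_1(1+2\kappa)$. Including the cross terms and dividing gives

$$\frac{\langle N,\Psi N\rangle}{\|N\|_F^2}=\frac{1+\lambda_1}2(1+\kappa)+\sqrt{\lambda_1}\sum_j\pi_j^0\pi_j\frac{\operatorname{Re}o_j}{\sqrt{N_j}}+O(\sigma^2).$$

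Substitute $(o,O)=\tau(\pi,R)/\sqrt2+\xi^\perp$. The matrix $R_0=\sum_j\pi_j^0A_j^z$ is positive semidefinite, so $\kappa\ge-C|\xi^\perp|/\sqrt n$. Also $\pi_j^0\ge c$ and $\sum_j\pi_j^2=1$, so the sum over $j$ is at least $(c\tau-C|\xi^\perp|)/\sqrt n$. Now (4) gives (iii). □

Fix $0<\eta\le1/60$ with $\beta/2+42\eta\le d$, and fix an integer $i_0$. Define the event

$$\mathcal A_z=\{S_z(L)\le(1+\eta)v(L)\text{ for all powers of two }L\in[2^{i_0},n^{1/3-\eta}]\}.$$

The truncated likelihood ratio is

$$\widetilde{\mathcal L}_z=\mathbb 1_{\mathcal A_z}\int_{h\text{ regular}}\mathcal L(h)\,\mathrm{Law}_z(dh).$$

**Lemma A.3.** *For large $n$, uniformly over distinct $z,z'\in E$,*

$$1-\mathbb E_0\widetilde{\mathcal L}_z\le C/K^2+C_Ke^{-ci_0},\qquad\mathbb E_0[\widetilde{\mathcal L}_z\widetilde{\mathcal L}_{z'}]\le C_{K,i_0}\,\varepsilon^{-d},$$

*where the first constant $C$ is absolute.*

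*Proof.* The first left side is the probability, under the alternative $z$, that $h$ is irregular or $\mathcal A_z$ fails. For regular $h$, Lemma A.2 and Proposition IV.1(c) bound the probability of failure at $L=2^i$ by $C_Ke^{-ci}$. Summing over $i\ge i_0$ proves the first bound.

For the second, by (11) it suffices to bound $\int\mathbb P_{h+h'}(\mathcal A_z)\,d\nu$. By Lemma A.1, the region where $|\xi^\perp|>\log n$ or $|\tau|>n^{1/4}\log n$ has $\nu$-mass $o(1)$, so we discard it. On the rest, Lemma A.2 applies. Put

$$s=|\tau|/\sqrt n,\qquad s_0=n^{-1/3+2\eta}.$$

*Case 1: $s\le s_0$.* Let $L_*=\min(\varepsilon^{-2},1/s_0)$. If $L_*<2^{i_0}$, the whole mass of $\nu$ is bounded by a constant. Otherwise let $L$ be the largest power of two not exceeding $L_*$. Then $L(\varepsilon^2+\delta)\le C$. Lemma A.2(i) and (ii) give $\Lambda\le C$ and

$$\mathbb E_{h+h'}S_z(L)\ge2v(L)-C.$$

By Proposition IV.1(c) and (5),

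$$\mathbb P_{h+h'}(\mathcal A_z)\le Ce^{-(1-\eta)^2v(L)/2}\le CL_*^{-\beta/4+\eta}.$$

Since $\eta\le1/60$, we have $ns_0^2\le s_0^{-(1+20\eta)}$. Lemma A.1 bounds the mass of this region by

$$C\min(\varepsilon^{-2},ns_0^2)^{\beta/2}\le CL_*^{\beta/2+20\eta}.$$

The contribution is therefore at most $CL_*^{\beta/4+21\eta}\le C\varepsilon^{-d}$.

*Case 2: $s>s_0$ and $\varepsilon^2\ge n^{-1/3}$.* Here $\varepsilon^2|\tau|^2\ge n^{4\eta}$, so the mass is $o(1)$.

*Case 3: $s>s_0$ and $\varepsilon^2<n^{-1/3}$.* All error terms in Lemma A.2(iii) are $o(s)$, so $\|\Psi\|\ge1+cs$. Choose a power of two $L$ with

$$\sqrt{\log n}\le Ls<2\sqrt{\log n}.$$

For large $n$, this $L$ lies in $[2^{i_0},n^{1/3-\eta}]$. Lemma A.2(i) gives $\Lambda\le Ce^{C\sqrt{\log n}}$, so Proposition IV.1(c) applies. Also

$$\mathbb E_{h+h'}S_z(L)\ge\frac\beta2\sum_{L/2<\ell\le L}\frac{(1+cs)^\ell}\ell\ge ce^{c\sqrt{\log n}},$$

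which exceeds every fixed power of $\log n$. Hence $\mathbb P_{h+h'}(\mathcal A_z)\le Ce^{-\log^2n}$. The mass of $\nu$ is at most $Cn^{\beta/4}$, so this case contributes $o(1)$.

Since $\varepsilon$ is bounded on $E$, the bounded contributions are absorbed into $C\varepsilon^{-d}$. □

### Proof of Theorem V.2

Write $\mathcal L_n=d\mathbb P_\mu/d\mathbb P_0$. For each $m$, choose $K$ and then $i_0$ so that the first bound of Lemma A.3 is at most $2^{-m}$. Put $\mathcal L_n^{(m)}=\int\widetilde{\mathcal L}_z\,\mu(dz)$. Then $0\le\mathcal L_n^{(m)}\le\mathcal L_n$, and for large $n$,

$$\mathbb E_0(\mathcal L_n-\mathcal L_n^{(m)})\le2^{-m},\qquad\mathbb E_0(\mathcal L_n^{(m)})^2\le C_m.$$

So $(\mathcal L_n)$ is uniformly integrable.

Let $\mathcal G_L$ be the $\sigma$-field generated by $\mathcal S_z(\{\ell\})$ for $z\in E$ and $\ell\le L$. These variables span a finite-dimensional space, so finitely many of them generate $\mathcal G_L$. Let $\mathcal G$ be generated by all the $\mathcal G_L$. By tightness, every subsequence has a further subsequence along which $\mathcal L_n$, all $\mathcal L_n^{(m)}$ and the generating statistics converge jointly in law. Denote the limits of the likelihood ratios by $\mathcal L$ and $\mathcal L^{(m)}$. We show that $\mathcal L=\mathcal M_\mu$.

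*Conditional mean.* Let $F$ be a continuous function, with values in $[0,1]$, of the generators of $\mathcal G_L$. Under the alternative $z$, the limiting law of $S_{z'}(\{\ell\})$ is shifted by $V_{\{\ell\}}(z',z)$. By the Cameron–Martin formula, this shift has density

$$\mathcal E_z=\exp\big(\mathcal S_z(L)-\tfrac12V_L(z,z)\big)$$

on $\mathcal G_L$. Uniform integrability gives $\mathbb E[\mathcal LF]=\mathbb E[\mathcal M_LF]$. Hence

$$\mathbb E[\mathcal L\mid\mathcal G]=\mathcal M_\mu,\qquad\mathbb E\mathcal M_\mu=1. \tag{15}$$

*Conditional second moment.* Fix $z\ne z'$. The vector $\xi$ converges in law to a standard Gaussian, for which

$$\mathbb E\,e^{\beta\operatorname{Re}\langle o,\mathcal BO\rangle}=\det(I-M)^{-\beta/2}=e^{V_\infty(z,z')}.$$

Lemma A.1 makes large values of $\xi$ negligible. For bounded $\xi$, (14) shows that under $h+h'$ the statistics are shifted in the limit by the sum of the shifts for $z$ and $z'$. Dropping the events $\mathcal A_z,\mathcal A_{z'}$ and using (11), we obtain

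$$\limsup_n\mathbb E_0[\widetilde{\mathcal L}_z\widetilde{\mathcal L}_{z'}F]\le e^{V_\infty(z,z')-V_L(z,z')}\,\mathbb E[\mathcal E_z\mathcal E_{z'}F]. \tag{16}$$

For $r>0$, set

$$\gamma_L(r)=\sup_{|z-z'|\ge r}e^{V_\infty(z,z')-V_L(z,z')},\qquad\omega(r)=C_m\iint_{|z-z'|<r}|z-z'|^{-d}\,\mu(dz)\mu(dz').$$

By (4), $\gamma_L(r)\to1$ as $L\to\infty$. By the hypothesis on $\mu$, $\omega(r)\to0$ as $r\to0$.

Integrate (16) over pairs at distance at least $r$. Lemma A.3 provides a dominating function there and also bounds the remaining pairs. This gives

$$\mathbb E[(\mathcal L^{(m)})^2F]\le\gamma_L(r)\,\mathbb E[\mathcal M_L^2F]+\omega(r).$$

By approximation, the inequality holds for all $\mathcal G_L$-measurable $F$ with values in $[0,1]$. Therefore

$$\mathbb E\Big(\mathbb E[(\mathcal L^{(m)})^2\mid\mathcal G_L]-\gamma_L(r)\mathcal M_L^2\Big)_+\le\omega(r).$$

Let $L\to\infty$, using martingale convergence and Fatou's lemma, and then let $r\to0$. We get $\mathbb E[(\mathcal L^{(m)})^2\mid\mathcal G]\le\mathcal M_\mu^2$.

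Since $\mathbb E|\mathcal L-\mathcal L^{(m)}|\le2^{-m}$, we have $\mathcal L^{(m)}\to\mathcal L$ almost surely. The conditional Fatou lemma gives $\mathbb E[\mathcal L^2\mid\mathcal G]\le\mathcal M_\mu^2$. With (15), the conditional variance of $\mathcal L$ is zero, so $\mathcal L=\mathcal M_\mu$.

*Positivity.* For each $L$, the continuous function $z\mapsto\mathcal E_z$ is bounded above and away from zero on $E$. Thus $\{\mathcal M_\mu=0\}$ is a tail event of the independent fields $\mathcal S_\cdot(\{\ell\})$, $\ell\ge1$. Its probability is zero or one, and (15) excludes one. Mutual contiguity now follows from Le Cam's first lemma. □
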